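# SHORTER LISTS AND A FASTER FPTAS FOR MULTIPLICATIVE KNAPSACK SHARING WITH MANY AGENTS

Claude

*Autonomous unpublished manuscript*

*Abstract* In knapsack sharing, $K$ agents with their own items compete for one knapsack. We ask how the cost of approximating a power mean of their profits within a factor $1-\epsilon$ depends on $K$. For the geometric mean, that is, for the *multiplicative knapsack sharing problem* (MKSP), additional agents can reduce this cost. Suppose that each agent submits a list of bundles without seeing the capacity or the other agents' items. Lists of length $\tilde\Theta(1/(K\epsilon)+1/\sqrt\epsilon)$ are necessary and sufficient for MKSP. For every other fixed power mean the length is $\tilde\Theta(1/\epsilon)$, whatever $K$ is. We also give a randomized FPTAS for MKSP with $n$ items that runs in $\tilde O(n+1/(K\epsilon^2)+K/\epsilon^{5/4})$ time, which is $\tilde O(n+\epsilon^{-13/8})$ at $K\approx\epsilon^{-3/8}$. The tildes hide polylogarithmic factors in $n$, $1/\epsilon$ and the largest weight or profit. The bounds on list length are unconditional. On the hardness side of the running time we prove only reductions from the decision form of $(\min,+)$-convolution.

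**Keywords:** Combinatorial optimization, knapsack sharing problem, Nash welfare, FPTAS, approximate Pareto set

## 1. Introduction

Each of $K$ agents owns a set of items. Item $j\in N_k$ of agent $k$ has weight $w_{kj}$ and profit $p_{kj}$, and a subset of $N_k$ is called a *bundle*. Every agent receives one bundle, and $z_k$ denotes its profit. We consider the following problem.

$$
\begin{aligned}
\text{XKSP}_q:\quad &\text{Maximize} && M_q(z_1,\dots,z_K):=\Big(\frac1K\sum_k z_k^q\Big)^{1/q}\\
&\text{subject to} && \sum_k\sum_{j\in N_k}w_{kj}x_{kj}\le C,\qquad z_k=\sum_{j\in N_k}p_{kj}x_{kj},\qquad x_{kj}\in\{0,1\}.
\end{aligned}
$$

As usual, $M_0$ is the geometric mean, $M_{-\infty}$ is the minimum, and $M_q:=0$ if $q\le0$ and some $z_k$ vanishes. Up to a monotone transformation of the objective, this family contains the three examples of the *extended knapsack sharing problem* of Kataoka and Yamada [12].

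- The *knapsack sharing problem* (KSP) of [19] is the case $q=-\infty$.
- The *multiplicative* problem (MKSP), which maximizes the Nash welfare, is the case $q=0$.
- The *quadratic* problem (QKSP) is the case $q=2$.

Kataoka and Yamada treat these alike. They describe each agent by a *weight function*, the least weight needed for each profit, and they approximate every such function to accuracy $\epsilon$. Their FPTAS is exponential in $K$, and they ask for a polynomial dependence.

For power means, a polynomial dependence follows from work on the ordinary knapsack problem. Mao [15] and Chen, Lian, Mao and Zhang [6] approximate one knapsack in $\tilde O(n+\epsilon^{-2})$ time. Treating the agents separately and merging the results in the manner of Chan [5] costs $\tilde O(n+K\epsilon^{-2})$. A bound of the same form appears in [3] for minimum-cost multiple-choice knapsack with $K$ classes. Recently, $(\min,+)$-convolution has been solved in truly subquadratic time [1], and its exponent $\rho$ has been shown to carry over to the knapsack FPTAS [7]. The agent-by-agent approach then spends about $K\epsilon^{-\rho}$. We know of no faster method for MKSP in the literature.

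We ask whether each agent really has to be resolved to accuracy $\epsilon$. The geometric mean can tolerate an error of $K\epsilon$ in the profit of one agent. If all agents are rounded this coarsely, however, the mean itself may lose $K\epsilon$. We show that all agents can be described at the coarse accuracy simultaneously, apart from a second-order term, provided that the bundles are chosen so that the errors can be made to cancel.

In Section 2, we reduce convolution tests to $\text{XKSP}_q$. An instance with $K$ agents can encode $K$ tests of length about $1/\epsilon$ if $q<0$ or $q>1$, and $K$ tests of length about $1/(K\epsilon)$ if $q=0$.

In Section 3, we determine how many bundles an agent must submit if it knows neither the capacity nor the other agents' items. The answer is $\tilde\Theta(1/(K\epsilon)+1/\sqrt\epsilon)$ for $q=0$, and $\tilde\Theta(1/\epsilon)$ for every fixed $q\ne0$. The first bound interpolates between the familiar sizes of approximate Pareto sets [16] and of approximate convex Pareto sets (see [10]). Our tool is an exchange lemma in which the main error term does not grow with the number of sets. Sparsification without accumulation of errors goes back to Bringmann and Nakos [4] for subset sum, and Mao [15] developed a version for knapsack based on convex hulls. These are the closest antecedents of the lemma. Our version applies to arbitrary point sets and also bounds partial sums, which is what a nonlinear objective requires.

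In Section 4, we obtain a randomized FPTAS for MKSP with running time

$$\tilde O\big(n+K(K\epsilon)^{-\rho}+\epsilon^{-3/2}+K\epsilon^{-5/4}\big),\tag{1.1}$$

where $\rho$ is any convolution exponent satisfying assumption A$_3$ below. The second term of (1.1) is smaller than $K\epsilon^{-\rho}$ by a factor $K^\rho$. The value $\rho=2$ is always allowed. Section 5 lists the questions that remain open.

## 2. Assumptions and Hardness

The following conventions hold throughout.

A$_1$. Weights and profits are positive integers at most $U$. Every agent has an item, and $n:=\sum_k|N_k|$.

A$_2$. The exponent $q\in[-\infty,\infty)$ is fixed, and $0<\epsilon\le1/2$. We put $\Lambda:=\log_2(nU/\epsilon)$, increased to a large absolute constant if necessary. A tilde hides factors polynomial in $\Lambda$.

A$_3$. The number $\rho\in[1,2]$ is such that the $(\min,+)$-convolution $c_t=\min_{i+j=t}(a_i+b_j)$ of two sequences of $m$ integers with $\beta$ bits can be computed in $m^\rho\,\mathrm{poly}(\beta,\log m)$ time.

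In A$_3$, minimizing indices are obtained by appending $i$ to $a_i$ as low-order digits. A missing entry is represented by a large number.

Let TEST$(K,m)$ be the following decision problem. We are given an integer $T\geq0$ and $K$ triples $(a^k,b^k,c^k)$ of sequences of nonnegative integers indexed by $0,\dots,m$. We ask whether $a^k_i+b^k_j+c^k_l\le T$ for some $k$ and some $i+j+l=m$. Clearly, $K$ convolutions answer this. The encoding of a single triple below follows the known reductions to knapsack [8, 14].

**Theorem 2.1.** *TEST$(K,m)$ can be decided in near-linear time from one $(1-\epsilon)$-approximate solution of an instance of $\text{XKSP}_q$ with $K$ agents and $O(Km)$ items, where*

- (i) *$\epsilon=\Theta(1/(Km))$ if $q=0$,*
- (ii) *$\epsilon=\Theta(1/m)$ if $q<0$ or $q>1$.*

*If $0<q\le1$, the same holds for TEST$(1,m)$ with $\epsilon=\Theta(1/m)$, any number $K$ of agents, and $O(K+m)$ items.*

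*Proof:* We may cap all entries at $T+1$. Give agent $k$ items of profits $28m+i$, $32m+j$ and $40m+l$, for $0\le i,j,l\le m$. The weight of an item is $T+1$ times its profit, plus the corresponding entry $a^k_i$, $b^k_j$ or $c^k_l$. Put $P:=101m$ and $C_0:=(T+1)P+T$.

Items of total weight at most $C_0$ have total profit at most $P$. A bundle of profit exactly $P$ has three items, since $2\cdot41<101<4\cdot28$. Their base profits sum to a multiple of $4m$ in $[98m,101m]$, hence to $100m$. This forces one item of each kind, with $i+j+l=m$. Call a bundle of profit $P$ and weight at most $C_0$ a *witness*. Then the answer to the test is yes exactly when a witness exists. It suffices to show that, in this case, every approximate solution contains one.

(Case $q>1$) Take $C=C_0$. A witness gives $\sum z_k^q\ge P^q$. A feasible solution without one has $\sum z_k^q\le(P-1)^{q-1}P$. The ratio of the two means is at most $(1-1/P)^{1-1/q}$.

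(Case $q\le0$) Give every agent one more item, of weight $C_0+1$ and profit $Q$, and take $C=K(C_0+1)-1$. If a witness exists, some permutation of the profit vector $(P,Q,\dots,Q)$ is feasible. In any feasible solution, some agent has weight at most $C_0$. Unless its bundle is a witness, its profit is at most $P-1$.

For $q=0$, let $P'$ be the total profit of one agent's original items, and put $Q:=2KPP'$. The ratio of the two products is at most $(1-1/P)(1+P'/Q)^{K-1}\le e^{-1/(2P)}$, so the ratio of the means is at most $e^{-1/(2KP)}$.

For $-\infty<q<0$, take $Q$, polynomial in $KP$, so large that $KQ^q\le P^q|q|/(2P)$. Then $\sum z_k^q$ is at most $P^q(1+|q|/(2P))$ for the vector above, and at least $(P-1)^q\ge P^q(1+|q|/P)$ without a witness. For $q=-\infty$, take $Q=P$.

(Case $0<q\le1$) Encode the test in agent 1, take $C=C_0$, and give every other agent one item heavier than $C$. The objective is then proportional to $z_1$. $\square$

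The hypothesis that convolution needs quadratic time has been refuted [1], so we deduce no numerical lower bound from Theorem 2.1. The theorem does explain the second term of (1.1): that term pays for $K$ convolutions of length $1/(K\epsilon)$, and MKSP contains $K$ tests of this length.

## 3. Shortlists

### 3.1. Summaries

A *point* $x$ has a weight $w(x)$ and a value $v(x)$. A *lottery* on a set $L$ of points is a probability distribution on two points $y^-,y^+\in L$, possibly equal, with $v(y^-)\le v(y^+)$. Let $\bar w$ and $\bar v$ be its mean weight and mean value. We define

$$\text{width}:=v(y^+)-v(y^-),\qquad \text{room}:=\min\{\bar v-v(y^-),\ v(y^+)-\bar v\}.$$

The lottery *covers* $x$ if $\bar w\le w(x)$. Its *bias* is then $|\bar v-v(x)|$.

Given $\delta,H>0$ and $\eta\ge0$, let $J$ be the least nonnegative integer with $2^J\delta\ge H$. Put $\Delta_j:=2^{j+1}\delta$ for $j<J$, and $\Delta_J:=2H$. A subset $L$ of a finite set $S$ of points is a *$(\delta,H,\eta)$-summary* of $S$ if, for every $x\in S$ and every *level* $j=0,\dots,J$, some lottery on $L$ covers $x$, has width at most $\Delta_j$, and satisfies

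$$\text{bias}\le 2^{-j}\cdot\text{room}\quad(j<J),\qquad\qquad \text{bias}\le\eta\quad(j=J).\tag{3.1}$$

If all values are multiplied by $t>0$, we obtain a $(t\delta,tH,t\eta)$-summary. It is also a $(t'\delta,t'H,t'\eta)$-summary for every $t'\ge t$.

### 3.2. Exchange of points

By (3.1), lotteries with little total room have little total bias. Lotteries with much total room can absorb the error made in rounding wider lotteries. The next lemma uses this alternative at every level.

**Lemma 3.1.** *For $i=1,\dots,G$, let $L_i$ be a $(\delta,H,\eta)$-summary of $S_i$, and let $x_i\in S_i$. There are $y_i\in L_i$ with $\sum_iw(y_i)\le\sum_iw(x_i)$ such that*

$$\Big|\sum_{i=1}^G\big(v(y_i)-v(x_i)\big)\Big|\le(5J+2)\delta+G\eta,\tag{3.2}$$

*and, for every set $I$ of consecutive indices,*

$$\Big|\sum_{i\in I}\big(v(y_i)-v(x_i)\big)\Big|\le23H+|I|\eta.\tag{3.3}$$

*Proof:* (Choice of levels) For $j=0,1,\dots,J-1$ in turn, consider the level-$j$ lotteries of the indices not yet assigned. If their total room is less than $\Delta_{j+1}$, assign all these indices to level $j$ and stop. Otherwise, assign to level $j$ an inclusion-minimal set of them whose total room is at least $\Delta_{j+1}$. If we never stop, assign the remaining indices to level $J$. Let $t$ be the last level reached.

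The total room at a level $j<J$ is at most $\Delta_{j+1}+\Delta_j/2\le5\cdot2^j\delta$. By (3.1), the total bias at this level is at most $5\delta$. Thus the biases of any set $I$ of indices sum to at most $5J\delta+|I|\eta$.

(Rounding) A lottery of width zero is replaced by its lighter point. Any other lottery is determined by its mean value, and its mean weight is an affine function of that value. We round the levels in the order $t,t-1,\dots,0$. Level $j$ receives a random number $\xi_{j+1}$ with mean zero and $|\xi_{j+1}|\le\Delta_{j+1}$, where $\xi_{t+1}:=0$. It then performs three steps.

1. Shift the mean values at level $j$ by a total of $-\xi_{j+1}$, in proportion to the rooms. This is possible because the total room is at least $\Delta_{j+1}$ when $j<t$.
2. Scan the lotteries of the level in index order, as in dependent rounding [17]. Whenever two scanned lotteries are undecided, move their mean values in opposite directions by equal amounts, until one reaches an endpoint. Choose between the two directions at random so that the expected move is zero.
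3. At most one lottery remains undecided. Draw its outcome, and let $\xi_j$ be the resulting change of value, or zero if none remains. Then $\xi_j$ has mean zero and $|\xi_j|\le\Delta_j$.

Every step preserves the expected weight of every lottery. Hence some outcome has total weight at most $\sum_iw(x_i)$, and we fix it.

(Errors) Level $j$ changes the total value by $\xi_j-\xi_{j+1}$. These changes sum to $\xi_0$, and $|\xi_0|\le\Delta_0\le2\delta$. Adding the biases gives (3.2).

Step 1 changes the sum over $I$ by at most $\Delta_{j+1}$. Step 2 preserves the sum over a prefix of the level until that prefix has been scanned. Afterwards, only one lottery of the prefix can change, by at most $\Delta_j$. So steps 2 and 3 change the sum over $I$ by at most $2\Delta_j$. Finally, $\sum_{j\le J}\Delta_j\le6H$ and $J\delta\le H$. The total change is therefore at most $18H+5H+|I|\eta$. $\square$

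### 3.3. Construction of summaries

In this subsection, points have integer coordinates of absolute value at most $M$, where $\log M=O(\Lambda)$. All parameters are rationals with $O(\Lambda)$ bits. We use the sets of slopes

$$\Gamma_j:=\big\{\pm(1+i2^{-j})2^e:\ 0\le i<2^j,\ |e|\le\lceil\log_24M\rceil\big\},\qquad|\Gamma_j|=\tilde O(2^j),$$

where $i$ and $e$ are integers.

**Lemma 3.2.** *Suppose that $L\subseteq S$ contains, for each $\mu\in\Gamma_j$, a minimizer $y(\mu)$ of $w-\mu v$ over $S$. Then every $x$ in the convex hull of $S$ is covered by a lottery on $L$ with bias at most $2^{-j}\cdot\text{room}$.*

*Proof:* By integrality, the two extreme slopes select points of least and greatest value, and the two slopes nearest zero select points of least weight. Hence there are consecutive slopes $\mu<\mu'$ such that $y^-:=y(\mu)$ and $y^+:=y(\mu')$ satisfy

$$a:=v(x)-v(y^-)\ge0,\qquad b:=v(y^+)-v(x)\ge0.$$

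Minimality gives $w(y^-)\le w(x)-\mu a$ and $w(y^+)\le w(x)+\mu'b$. If $a=0$ or $b=0$, a single point covers $x$ without bias. If $\mu<0<\mu'$, both points have least weight, and we take the lottery with mean value $v(x)$.

Otherwise, replacing $v$ by $-v$ if necessary, we have $0<\mu<\mu'\le(1+2^{-j})\mu$. Put $E:=\mu a+\mu'b$. Give $y^+$ probability $\mu a/E$ and $y^-$ probability $\mu'b/E$. Then $\bar w\le w(x)$, the bias is $(\mu'-\mu)ab/E$, and the room is $(a+b)\min\{\mu a,\mu'b\}/E\ge\mu ab/E$. $\square$

Below, *hull* means the lower convex hull, with value on the horizontal axis and weight on the vertical axis.

**Lemma 3.3.** *Let the values of $S$ lie in an interval of length $2H$, and let $0<\eta\le H$. There is a set $L$ of $\tilde O(\sqrt{H/\eta})$ hull vertices such that every $x\in S$ is covered by a lottery on $L$ with bias at most $\eta$. It can be found in $\tilde O(|S|+\sqrt{H/\eta})$ time.*

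*Proof:* Take the least $j$ with $4^j\ge2H/\eta$, and cut the interval into $2^j$ equal cells. Keep the first and last hull vertex of each cell. For each $\mu\in\Gamma_j$, also keep a hull vertex minimizing $w-\mu v$. This function is unimodal along the hull, so the kept vertices include a minimizer among the vertices of each cell.

Let $x'$ be the point on the hull with the same value as $x$. If $x'$ lies between the first and last vertex of a cell, apply Lemma 3.2 to the vertices of that cell. The bias is at most $2^{-j}\cdot2H/2^j\le\eta$. Otherwise, $x'$ lies on an edge whose endpoints are both kept, and the bias is zero. $\square$

We write $A+B:=\{a+b:a\in A,\ b\in B\}$.

**Proposition 3.1.** *Let the values of each of $A$ and $B$ lie in an interval of length $r$, and let $0<\eta\le H\le r$. Put $\ell:=r/\delta+r/\sqrt{H\eta}$. A $(\delta,H,\eta)$-summary of $A+B$ with $\tilde O(\ell)$ points, together with a decomposition $a+b$ of each, can be found in time*

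$$\tilde O\big((r/\delta)^\rho+(r/H)(|A|+|B|)+\ell\big).$$

*For $B=\{(0,0)\}$, the time is $\tilde O(|A|+\ell)$.*

*Proof:* Fix a level $j$, and put $D:=\Delta_j/2\le r$. Split $A$ into $O(r/D)$ blocks $A_i:=\{a\in A:iD\le v(a)<(i+1)D\}$, split $B$ likewise, and compute the hulls of all blocks. The sets

$$S_t:=\bigcup_{i+i'=t}(A_i+B_{i'})$$

have union $A+B$, and the values of each lie in an interval of length $\Delta_j$.

Suppose $j<J$. For each $\mu\in\Gamma_j$, binary search on the hulls finds the minimizer of $w-\mu v$ in every block. After denominators are cleared, one convolution of length $O(r/D)$ gives a minimizer in every $S_t$. We keep these points, and Lemma 3.2 gives (3.1). Their number is $\tilde O(2^jr/D)=\tilde O(r/\delta)$. The time is $\tilde O(|A|+|B|+2^j(r/D)^\rho)$, and $2^j(r/D)^\rho\le(r/\delta)^\rho$.

Suppose $j=J$. The hull of $A_i+B_{i'}$ is obtained by merging the edges of two hulls in order of slope. Over all pairs of blocks, this takes $\tilde O((r/H)(|A|+|B|))$ time and yields the hull of each $S_t$. Applying Lemma 3.3 to these hulls keeps $\tilde O((r/H)\sqrt{H/\eta})$ points.

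There are $O(\Lambda)$ levels. If $B=\{(0,0)\}$, neither convolutions nor sums of hulls are needed. $\square$

### 3.4. Optimal length of a shortlist

Regard $q$, $K$, $\epsilon$, $n$ and $U$ as public. A *shortlist rule* lets each agent choose a list of its bundles, depending only on the public data and its own items. The rule is *valid* if, for every instance and every capacity, some feasible choice of one listed bundle per agent has at least $1-\epsilon$ times the optimal welfare. The *length* of the rule is the size of its longest list.

**Theorem 3.1.**

- (i) *For $q=0$, there is a valid rule of length $\tilde O(1/(K\epsilon)+1/\sqrt\epsilon)$, and every valid rule has length $\Omega(1/(K\epsilon)+1/\sqrt\epsilon)$.*
- (ii) *For each fixed $q\ne0$ and every $K$, there is a valid rule of length $\tilde O(1/\epsilon)$, and every valid rule has length $\Omega(1/\epsilon)$.*

*The lower bounds are attained on instances with $nU$ polynomial in $K/\epsilon$.*

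*Proof:* (Upper bounds) Every list contains the empty bundle, which handles the case of optimum zero. For (ii), list a lightest bundle in each profit range $[(1-\epsilon)^{-i},(1-\epsilon)^{-i-1})$. This is valid because $M_q$ is monotone and homogeneous of degree one.

For (i), represent a nonempty bundle of weight $w$ and profit $z$ by the point $(w,\lfloor(\ln z)/\epsilon\rfloor)$. Values lie in $[0,R]$, where $R:=\lceil\ln(nU)/\epsilon\rceil+1$. Each agent lists a $(K,R,1)$-summary of its points. By Proposition 3.1, this needs $\tilde O(R/K+\sqrt R)$ bundles. Apply Lemma 3.1 to an optimal solution. The weight does not increase, and $\sum_k\ln z_k$ decreases by at most $(5J+4)K\epsilon$. The geometric mean therefore loses a factor $e^{-O(\Lambda\epsilon)}$. It remains to run the construction with $\epsilon$ divided by a suitable multiple of $\Lambda$.

(Lower bounds) Let $Y$ be the least power of two with $Y\ge1/\epsilon$. A *binary agent* has items with weight and profit both equal to $1,2,4,\dots,Y$. Its bundles correspond to the integers $0,\dots,2Y-1$. In each construction, $t$ ranges over the $Y$ integers in $[Y,2Y)$, and only the capacity depends on $t$.

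For $q=0$, first let agent 1 be binary, give each other agent one item of unit weight and profit, and take $C=K-1+t$. Agent 1 must list a profit in $[(1-\epsilon)^Kt,\,t]$. One profit serves at most $2YK\epsilon+1\le3YK\epsilon$ values of $t$. So the list has at least $1/(3K\epsilon)$ members.

Next, let all agents be binary and take $C=Kt$. The optimum is $t$. An approximate solution has $\sum z_k\le Kt$ and $\sum\ln(z_k/t)\ge-2K\epsilon$. Since $u-1-\ln u\ge(u-1)^2/8$ for $0<u\le2$, it follows that

$$\sum_k(z_k/t-1)^2\le16K\epsilon.$$

Hence at least half of the agents list a profit within $12Y\sqrt\epsilon$ of $t$. One listed profit is this close to at most $25Y\sqrt\epsilon$ values of $t$. So some list has at least $1/(50\sqrt\epsilon)$ members.

For $q>0$, let agent 1 be binary, give each other agent one item of weight $2Y$, and take $C=t$. Agent 1 must list a profit in $[(1-\epsilon)t,\,t]$.

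For $q<0$, give each other agent instead one item of weight 1 and profit $Q:=\lceil2YK^{1/|q|}\rceil$, and take $C=K-1+t$. For finite $q$, put $s:=(K-1)Q^q\le t^q$. An approximate solution has $z_1\le t$ and $z_1^q+s\le(1-\epsilon)^q(t^q+s)$. Thus

$$z_1^q\le\big(2(1-\epsilon)^q-1\big)t^q\le(1-\epsilon)^{2q}t^q,$$

that is, $z_1\ge(1-\epsilon)^2t$. This also holds for $q=-\infty$, with $Q=2Y$. In all these cases one profit serves $O(Y\epsilon)$ values of $t$, which proves (ii). $\square$

## 4. FPTAS for the Problem MKSP

The lists of Theorem 3.1 were extracted from exponentially many bundles. We now build somewhat longer lists efficiently, and then combine them.

If the agents' lightest items do not fit together, the optimum is zero and we stop. Otherwise, fix an optimal solution with profits $z_k^*>0$. We replace the requested accuracy by a power of $1/4$ that is smaller by a factor $\Theta(\Lambda^c)$, for a sufficiently large constant $c$. We again call it $\epsilon$, and put

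$$\delta:=K\epsilon.$$

It then suffices to lose $\tilde O(\delta)$ in $\sum_k\ln z_k$. The hidden powers of $\Lambda$ below do not depend on $c$.

### 4.1. Decomposition of an agent

In this subsection and the next, the value of a bundle is its profit. For every agent $k$ and every power of two $Z\le nU$, we build a tree $F(k,Z)$. Only the scale $Z_k$ with $Z_k\le z_k^*<2Z_k$ matters for correctness.

Let $\sigma$ be the largest power of two not exceeding $\min\{\delta,\sqrt\epsilon\}$. Discard the items of profit at least $2Z$. An item is *small* if its profit is less than $\sigma Z$. Any other item belongs to the *class* $s\in\{\sigma,2\sigma,\dots,1\}$ for which its profit lies in $[sZ,2sZ)$.

We apply Bringmann's two-level color coding [2]. Let $h=\Theta(\Lambda)$ be a sufficiently large power of two. Throw the items of class $s$ independently and uniformly into $1/s$ *buckets*. Color each bucket at random with $h^2$ colors, and repeat the coloring $h$ times independently. The tree is built as follows.

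- Each color of each coloring has a leaf, whose set consists of $(0,0)$ and the single items of that color.
- The leaves of one coloring are joined by a complete binary tree of *sum nodes*. A *union node* joins the $h$ colorings of a bucket.
- The buckets of one class are joined by a complete binary tree of sum nodes.
- One further leaf holds the prefixes, of profit less than $3Z$, of the small items sorted by non-increasing profit per weight.
- Sum nodes join this leaf and the roots of the classes, one at a time.

A sum node represents the sums of points of its two children, and a union node represents the union of its children's sets. The children of a sum node use disjoint items, so every point represents a bundle.

We give each node a *grade* $g$. Inside a bucket of class $s$, it is $1/s$. At a node joining $m$ buckets of class $s$, it is $1/(ms)$. At the leaf of small items and above the classes, it is 1. Thus $1\le g\le1/\sigma$, and the children of a node of grade $g$ have grade $g$ or $2g$. All values at a node of grade $g$ lie in $[0,\tilde O(Z/g)]$.

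Nodes of the same class and height form a *layer*, and each remaining node is a layer by itself. There are $O(\Lambda^2)$ layers, and a layer of grade $g$ has $\tilde O(g)$ nodes. All trees have the same shape.

We compute a list at each node, from the leaves upward. At a union node, we unite the lists of the children. At a leaf or sum node of grade $g$, we use Proposition 3.1 to summarize the leaf's set or the sum of the children's lists. The parameters are

$$(\delta Z,\ H_gZ,\ \epsilon Z/g),\qquad H_g:=\min\{\sqrt\epsilon,\,1/g\}.\tag{4.1}$$

Let $A_k$ consist of the nonempty bundles in the root lists of all trees $F(k,Z)$, together with the lightest item of agent $k$.

### 4.2. Accuracy of the lists

**Lemma 4.1.** *With probability at least $19/20$, some feasible choice from $A_1,\dots,A_K$ has $\sum_k\ln z_k\ge\sum_k\ln z_k^*-\tilde O(\delta)$.*

*Proof:* In $F(k,Z_k)$, the optimal bundle has fewer than $2/s$ items of class $s$. By the Chernoff bound, a given bucket receives more than $h$ of them with probability at most $2^{-h}$. A coloring separates $h$ given items with probability at least $1/2$. These $K$ trees have $O(n/\epsilon)$ buckets in total. So, with probability at least $19/20$, each bucket has a coloring that separates its optimal items. Select such a coloring at every union node, and delete the other children for the purpose of this proof. Each optimal bundle is then a sum of points, one for each remaining leaf, except that its small items need not form a prefix.

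We modify the solution in stages. Stage zero treats the small items. By the greedy rule for the continuous knapsack problem, any set of small items with profit less than $2Z_k$ is covered, without bias, by a lottery on two consecutive prefixes. Its width is at most $\sigma Z_k$, and both prefixes have profit less than $3Z_k$. As $\sigma\le\delta$, the prefixes form a $(\delta Z_k,\sigma Z_k,0)$-summary, with $J=0$, of the family consisting of these sets and the prefixes themselves.

Each later stage treats one layer in all $K$ trees, children before parents. A union node inherits the point of its selected child. At a leaf, the current point lies in the leaf's set. At a sum node, the current point is the sum of two listed points. In the last two cases we replace it by a point in the node's own list.

All replacements of one stage are made by a single application of Lemma 3.1. Let $z_k$ be the current profit of agent $k$, and assume inductively that $z_k\ge Z_k/2$. Divide all values of agent $k$ by $z_k$. By (4.1), the lists become $(2\delta,2H_g,2\epsilon/g)$-summaries. In stage zero they become $(2\delta,2\sigma,0)$-summaries. Order the nodes agent by agent, so that each agent occupies $\tilde O(g)$ consecutive indices.

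Lemma 3.1 gives replacements that do not increase the total weight. Write the new profit of agent $k$ as $(1+d_k)z_k$. From (3.2) and (3.3),

$$\Big|\sum_kd_k\Big|=\tilde O(\delta+K\epsilon)=\tilde O(\delta),\qquad|d_k|=\tilde O(\sqrt\epsilon)\quad\text{for every }k.$$

There are $O(\Lambda^2)$ stages. By the choice of $c$, the sum of $|d_k|$ over all stages is at most $1/2$, which maintains $z_k\ge Z_k/2$. Since $\ln(1+d)\ge d-d^2$ for $|d|\le1/2$, one stage decreases $\sum_k\ln z_k$ by at most

$$\Big|\sum_kd_k\Big|+\sum_kd_k^2=\tilde O(\delta).$$

After the last stage, the bundle of agent $k$ belongs to $A_k$. $\square$

### 4.3. Combination of the agents

Give a bundle of profit $z$ in $A_k$ a new value, namely a nonnegative integer within 1 of $(\ln z)/\epsilon$. These values lie in $[0,R]$, where $R:=\lceil\ln(nU)/\epsilon\rceil+1$. Let $V^*$ be the largest total value of a feasible choice from $A_1,\dots,A_K$. We need a feasible choice of value $V^*-\tilde O(K)$.

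This is a multiple-choice knapsack problem. Its linear relaxation can be solved in near-linear time, and has an optimal solution in which at most one agent is split between two bundles [13, Chapter 11]. Taking the lighter of the two gives a feasible choice of value $\hat V\in[V^*-R,V^*]$. If $K\ge R$, we output this choice.

Suppose $K<R$. Add dummy lists $\{(0,0)\}$ until the number of lists is a power of two $K'<2K$. Place the lists in uniformly random order at the leaves of a complete binary tree. Random grouping to narrow the range of partial sums is a known device; see [9], and [18] for multiple-choice knapsack.

At a node with $m$ leaves, compute a $(K,2R,m)$-summary of the sum of its children's lists, or of its own list if it is a leaf. Then discard the points whose value lies outside

$$\big[\,m\hat V/K'-c'\Lambda R\sqrt m,\ \ m\hat V/K'+c'\Lambda R\sqrt m\,\big],\tag{4.2}$$

where $c'$ is a large constant. Output the best feasible point at the root. If there is none, output the choice of value $\hat V$.

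**Lemma 4.2.** *With probability at least $19/20$, the output has value at least $V^*-\tilde O(K)$.*

*Proof:* Fix a choice of value $V^*$. Its value under a node with $m$ leaves is a sum of $m$ samples, drawn without replacement from numbers in $[0,R]$. By Hoeffding's inequality [11], this sum differs from $mV^*/K'$ by more than $R\sqrt{m\Lambda}$ with probability at most $2e^{-2\Lambda}$. With probability at least $19/20$, this happens at no node.

Apply Lemma 3.1 to the heights of the tree in turn, with the nodes in left-to-right order. By (3.2), each height loses $\tilde O(K)$ in total value. By (3.3), it changes the value under any node of the same or greater height by at most $46R+K'\le48R$. There are $O(\Lambda)$ heights, and $|m\hat V/K'-mV^*/K'|\le R$. Hence every replacement point lies in the interval (4.2) of its node and is not discarded. The total weight never increases. $\square$

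The whole procedure is as follows.

> **Algorithm** Solve_MKSP
>
> *Input:* The items of $K$ agents, the capacity $C$ and the accuracy.
> *Output:* One bundle for each agent, of total weight at most $C$.
>
> Step 1. For every agent $k$ and scale $Z$, build $F(k,Z)$ and compute its lists with the parameters (4.1). Collect $A_k$.
>
> Step 2. Pass to logarithmic values and round the linear relaxation to obtain $\hat V$. If $K\ge R$, output this choice and **stop**.
>
> Step 3. Combine the lists along a random binary tree, keeping only values in (4.2).
>
> Step 4. Recover the bundles of the output choice from the stored decompositions, and **stop**.

### 4.4. Complexity

In Step 1, Proposition 3.1 applies with $r=\tilde O(Z/g)$. A list of grade $g$ has size $\tilde O(\ell_g)$, where

$$\ell_g:=\frac1{g\delta}+\frac1{\sqrt{gH_g\epsilon}}.$$

This is non-increasing in $g$, so it also bounds the lists of the children. The leaves of one agent contain $\tilde O(|N_k|)$ items in total. Apart from reading them, a layer of grade $g$ costs

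$$\tilde O\Big(g\Big[(g\delta)^{-\rho}+\frac{\ell_g}{gH_g}\Big]\Big)=\tilde O\big(\delta^{-\rho}+\ell_g/H_g\big).$$

If $g\le\epsilon^{-1/2}$, then $\ell_g/H_g\le(\delta^{-1}+\epsilon^{-3/4})/\sqrt\epsilon$. Otherwise,

$$\frac{\ell_g}{H_g}=\frac1\delta+\frac g{\sqrt\epsilon}\le\frac1\delta+\frac1{\sigma\sqrt\epsilon}=O\Big(\frac1{\delta\sqrt\epsilon}+\frac1\epsilon\Big).$$

Summing over layers, scales and agents, Step 1 takes

$$\tilde O\big(n+K\delta^{-\rho}+K/(\delta\sqrt\epsilon)+K\epsilon^{-5/4}\big)$$

time, which is (1.1). Moreover, $|A_k|=\tilde O(\delta^{-1}+\epsilon^{-3/4})$, so Step 2 is within the same bound.

In Step 3, a node with $m$ leaves has $r=\tilde O(R\sqrt m)$ and $\eta=m\le2R=H$. Its list has size $\tilde O(R\sqrt m/K+\sqrt R)$. By Proposition 3.1, the $K'/m$ nodes of this height cost

$$\tilde O\Big(\frac Km\Big[\Big(\frac{R\sqrt m}K\Big)^\rho+\sqrt m\Big(\frac{R\sqrt m}K+\sqrt R\Big)\Big]\Big)=\tilde O\big(K(R/K)^\rho+R+K\sqrt R\big),$$

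apart from reading the lists $A_k$. Here we used $\rho\le2$. Since $R=\tilde O(1/\epsilon)$, this is also within (1.1). Step 4 only follows stored pointers.

**Theorem 4.1.** *Under A$_1$–A$_3$, Solve_MKSP always returns a feasible solution. With probability at least $9/10$, its geometric mean is at least $1-\epsilon$ times the optimum, where $\epsilon$ is the requested accuracy. The running time is*

$$\tilde O\big(n+K(K\epsilon)^{-\rho}+\epsilon^{-3/2}+K\epsilon^{-5/4}\big).$$

*With the elementary convolution algorithm ($\rho=2$), this is $\tilde O(n+1/(K\epsilon^2)+K/\epsilon^{5/4})$.*

*Proof:* In terms of the reduced accuracy, Lemma 4.1, Lemma 4.2 and the rounding of logarithms together lose $\tilde O(K\epsilon)$ in $\sum_k\ln z_k$. The choice of $c$ gives the requested guarantee, and changes the time bounds above only by powers of $\Lambda$. For $\rho=2$, the second and fourth terms have geometric mean $\epsilon^{-13/8}$, so they absorb $\epsilon^{-3/2}$. $\square$

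For $\rho=2$, the part of the bound beyond $n$ decreases with $K$ up to $K\approx\epsilon^{-3/8}$, where it equals $\epsilon^{-13/8}$. By Theorem 2.1, the same running time for any $q\ne0$ would decide TEST$(1,m)$ in $\tilde O(m^{13/8})$ time for polynomially bounded entries. No such algorithm is known to us.

## 5. Conclusion

We determined, up to polylogarithmic factors, how many bundles an agent must submit under every fixed power mean. The geometric mean is the only one for which this number decreases as agents are added. The exchange lemma behind this result also gives a randomized FPTAS for MKSP in which the convolutions have length about $1/(K\epsilon)$ for each agent, instead of $1/\epsilon$. The following questions remain.

- Can the term $K\epsilon^{-5/4}$ be lowered to $K/\epsilon$? For $\rho=2$, the cost per agent would then be the square of the optimal list length.
- Can Solve_MKSP be derandomized without a polynomial loss?
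- What is the best dependence of the running time on $K$ for $0<q<1$? In this range, Theorem 2.1 embeds only one test.

## References

[1] J. Alman and V. Vassilevska Williams: Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783 (2026).

[2] K. Bringmann: A near-linear pseudopolynomial time algorithm for subset sum. *Proceedings of SODA* (2017).

[3] K. Bringmann, N. Fischer, and V. Nakos: Robustifying sparse matrix multiplication. arXiv:2607.01427 (2026).

[4] K. Bringmann and V. Nakos: A fine-grained perspective on approximating subset sum and partition. *Proceedings of SODA* (2021).

[5] T.M. Chan: Approximation schemes for 0-1 knapsack. *Proceedings of SOSA* (2018).

[6] L. Chen, J. Lian, Y. Mao, and G. Zhang: A nearly quadratic-time FPTAS for knapsack. *Proceedings of STOC* (2024); arXiv:2308.07821.

[7] L. Chen, J. Lian, Y. Mao, and G. Zhang: From convolution to knapsack approximation. arXiv:2611.22809 (2026).

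[8] M. Cygan, M. Mucha, K. Węgrzycki, and M. Włodarczyk: On problems equivalent to (min,+)-convolution. *ACM Transactions on Algorithms*, **15** (2019).

[9] M. Deng, C. Jin, and X. Mao: Approximating knapsack and partition via dense subset sums. *Proceedings of SODA* (2023).

[10] I. Diakonikolas and M. Yannakakis: Succinct approximate convex Pareto curves. *Proceedings of SODA* (2008).

[11] W. Hoeffding: Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, **58** (1963), 13–30.

[12] S. Kataoka and T. Yamada: DP-based algorithm and FPTAS for the knapsack sharing and related problems. *Journal of the Operations Research Society of Japan*, **62** (2019).

[13] H. Kellerer, U. Pferschy, and D. Pisinger: *Knapsack Problems* (Springer, Berlin, 2004).

[14] M. Künnemann, R. Paturi, and S. Schneider: On the fine-grained complexity of one-dimensional dynamic programming. *Proceedings of ICALP* (2017).

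[15] X. Mao: $(1-\varepsilon)$-approximation of knapsack in nearly quadratic time. *Proceedings of STOC* (2024); arXiv:2308.07004.

[16] C.H. Papadimitriou and M. Yannakakis: On the approximability of trade-offs and optimal access of web sources. *Proceedings of FOCS* (2000).

[17] A. Srinivasan: Distributions on level-sets with applications to approximation algorithms. *Proceedings of FOCS* (2001).

[18] T. Vaughn: Simpler algorithms for knapsack, subset sum, and min-plus convolution. arXiv:2609.37449 (2026).

[19] T. Yamada, M. Futakawa, and S. Kataoka: Some exact algorithms for the knapsack sharing problem. *European Journal of Operational Research*, **106** (1998), 177–183.
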